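# The Limit of Fang's Entropic Perturbation for Monotone Vector Equilibrium Problems Can Be Any Connected Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add Fang's entropy term to a monotone vector equilibrium problem of variational type on a polytope, and ask which topological properties of the solution sets survive as the term vanishes. Suppose that the data are semialgebraic or analytic, with values in $\mathbb R^m$ ordered by a polyhedral cone. The solution sets are then contractible, and they converge to a topological copy of a connected compact polyhedron of dimension at most $m-1$. We prove that for $m\ge3$ every such polyhedron occurs, up to homeomorphism, for some affine problem and some polyhedral cone. For convex multiobjective programs the answer depends on the degree. If the objectives have degree at most three, or are convex and analytic on the whole space, we give a formula for the limit, show that it is contractible, and characterize lower semicontinuity at zero. With $m\ge2$ quartic objectives that are convex on the polytope, every connected polyhedron of dimension at most $m-1$ occurs up to homotopy.

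## 1. Introduction and Preliminaries

Three lines of research meet in this paper. First, the limits of entropic and other vanishing perturbations of scalar problems are studied in [2–6]. Second, regularizations of vector problems are studied in [7, 8]. Third, the topology of the solution set of a fixed vector problem is studied in [9–12].

Fang [2] perturbs a linear program in Karmarkar form by $\mu\sum_jx_j\log x_j$. The perturbed solutions converge to the optimal point of maximal entropy; see Cominetti and San Martín [3], Weed [4], and, for general convex problems, Attouch [5]. Gwóźdź [6] shows that convergence may fail in infinite-dimensional optimal transport. Chuong [7] and Anh et al. [8] prove that regularized solutions of vector problems approach solutions of the original problem. Peleg [9] proves the contractibility of certain efficient sets. Yen and Yao [10] and Hieu [11, 12] examine the connectedness of solution sets of monotone vector variational inequalities and of convex polynomial programs.

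Lin, Cheng, and Lee [1] place Fang's program among the parametric generalized vector equilibrium problems. They remark that properties of the solution sets such as compactness and connectedness persist as $\mu\to0^+$, and they ask when the solution mapping is lower semicontinuous. Their instance of Fang's program is scalar, so its limit is a point. For a vector problem the limit is a set, which may be much smaller than the unperturbed solution set. This suggests the following question, which we have not found in the literature.

*Which spaces are limits of Fang's perturbation of a vector problem?*

Theorem 2.1 collects the restrictions that follow from standard tools. Theorem 3.1 shows that there are no others: up to homeomorphism for affine equilibrium problems with $m\ge3$, and up to homotopy for quartic convex programs with $m\ge2$. Theorem 2.2 shows that the degree four cannot be lowered, and it settles the semicontinuity question of [1] for Fang's perturbation of the programs it covers.

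Two earlier results are related in spirit. Balkenborg and Vermeulen [13] realize connected polyhedra as components of Nash equilibria, whereas all our solution sets are contractible and the topology appears only in the limit. Hempel et al. [14] realize piecewise affine maps as projections of solutions of parametric programs, whereas we must control the entire solution vector.

We use the following notation throughout. Let
$$K=\{x\in\mathbb R^n:Ax=0,\ e^Tx=1,\ x\ge0\}\ne\emptyset,\qquad H(x)=\sum_jx_j\log x_j,\tag{1.1}$$
where $e=(1,\dots,1)$ and $0\log0=0$. Let $C\subset\mathbb R^m$ be a pointed polyhedral cone, and let $k\in\operatorname{int}C$. The set of weights $\Omega=\{\lambda\in C^\star:\langle\lambda,k\rangle=1\}$ is a polytope of dimension $m-1$. Let $T:K\to\mathbb R^{m\times n}$ be continuous and *monotone*, that is, $(T(x)-T(y))(x-y)\in C$ for all $x,y\in K$. For $\mu\ge0$ put
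$$f(\mu,s,x,y)=s(y-x)+\mu\,(H(y)-H(x))\,k,$$
$$\Gamma(\mu)=\{x\in K:f(\mu,T(x),x,y)\notin-\operatorname{int}C\ \text{ for all }y\in K\}.\tag{1.2}$$
Since $T$ is single-valued, the two solution concepts of [1] coincide. We write $\Lambda$ for the Hausdorff limit of $\Gamma(\mu)$ as $\mu\to0^+$, when it exists.

Put $T_\lambda(x)=T(x)^T\lambda$, and let $S(\lambda,\mu)$ be the set of $x\in K$ such that
$$\langle T_\lambda(x),y-x\rangle+\mu(H(y)-H(x))\ge0\quad\text{for all }y\in K.\tag{1.3}$$
Separating the convex set $f(\mu,T(x),x,K)+C$ from $-\operatorname{int}C$ gives
$$\Gamma(\mu)=\bigcup_{\lambda\in\Omega}S(\lambda,\mu).\tag{1.4}$$
The mapping $S$ has a closed graph. Its values are nonempty by Ky Fan's inequality and convex by Minty's lemma. For $\mu>0$ they are singletons, since $H$ is strictly convex.

A *convex program* is the special case in which $C=\mathbb R^m_+$, $k=(1,\dots,1)$, and $T$ is the Jacobian of $F=(F_1,\dots,F_m)$, where each $F_i$ is $C^1$ near $K$ and convex on $K$. Then $S(\lambda,\mu)$ is the set of minimizers of $\langle\lambda,F\rangle+\mu H$, and $\Gamma(\mu)$ is the weakly efficient set of $F+\mu Hk$. A *polyhedron* means the underlying space of a finite simplicial complex. Inequalities between vectors are coordinatewise.

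## 2. Some Properties for $\Gamma(\mu)$ and Its Limit

**Theorem 2.1.** *Let $T$ be continuous and monotone. Suppose that $T$ is semialgebraic, or real analytic near $K$. Then*

1. *$\Gamma(\mu)$ is compact and contractible for every $\mu\ge0$;*
2. *$\Lambda$ exists, lies in $\Gamma(0)$, and is homeomorphic to a connected polyhedron of dimension at most $m-1$.*

*Proof.* Both arguments are standard. All the sets below are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [15]. We use three facts from [16]: compact definable sets are homeomorphic to polyhedra, bounded definable functions of one variable have one-sided limits, and $\dim(\overline E\setminus E)<\dim E$ for nonempty definable $E$.

(1) The compact set $G=\{(\lambda,x):x\in S(\lambda,\mu)\}$ projects onto $\Omega$ and onto $\Gamma(\mu)$. The fibers of the first projection are convex, so $G$ is connected. Those of the second are also convex, because (1.3) is affine in $\lambda$. By Smale's theorem [17], a continuous surjection between connected polyhedra with contractible and locally contractible fibers is a homotopy equivalence. Hence $\Gamma(\mu)\simeq G\simeq\Omega$.

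(2) For each $x$, the function $\operatorname{dist}(x,\Gamma(\mu))$ has a limit as $\mu\to0^+$. Since $K$ is compact, $\Lambda$ exists. It is connected, as a Hausdorff limit of continua, and it lies in $\Gamma(0)$ because $S$ has a closed graph.

The set $E=\{(\mu,x):0<\mu\le1,\ x\in\Gamma(\mu)\}$ is a definable image of $(0,1]\times\Omega$, so $\dim E\le m$. As $\{0\}\times\Lambda$ is the slice of $\overline E\setminus E$ at $\mu=0$, the set $\Lambda$ is definable and has dimension at most $m-1$. □

For a convex program, let
$$K(x)=\{y\in K:F(y)\le F(x)\},\qquad r(x)=\operatorname*{argmin}_{y\in K(x)}H(y).\tag{2.1}$$
A point $x$ is *strictly efficient* if $K(x)=\{x\}$.

**Theorem 2.2.** *Consider a convex program in which each $F_i$ is either a polynomial of degree at most three, or convex and real analytic on all of $\mathbb R^n$. Then*

1. *$\Lambda=\{x\in\Gamma(0):r(x)=x\}$;*
2. *$\Lambda$ is a strong deformation retract of $\Gamma(0)$, and hence is contractible;*
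3. *$\Gamma$ is lower semicontinuous at $\mu=0$ if and only if every point of $\Gamma(0)$ is strictly efficient.*

The proof rests on the next lemma. It is a variant of known facts on faithfully convex, or weakly analytic, functions; compare [18].

**Lemma 2.3.** *Under the hypotheses of Theorem 2.2, the following hold.*

(i) *If $F_i$ is affine on a segment $[x,x+v]\subset K$, then $\langle\nabla F_i,v\rangle$ is constant on $K$.*

(ii) *If $x^\nu\to x$ in $K$, $y\in K(x)$, and $0<\theta<1$, then $x^\nu+\theta(y-x)\in K(x^\nu)$ for large $\nu$. In particular, the set-valued mapping $K(\cdot)$ is continuous.*

*Proof.* (i) In the analytic case, $F_i$ is affine on the whole line through the segment. A finite convex function that is affine on a line is affine, with the same slope, on all parallel lines [19, Theorem 8.8].

In the cubic case, restrict all derivatives to the direction space of $K$, so that $F_i''$ is positive semidefinite on $K$. The number $F_i''[v,v]$ vanishes at $x$ and at $x+v$. Hence so does the linear form $F_i''[v,\cdot]$, and subtraction gives $F_i'''[v,v,\cdot]=0$. Thus $F_i''[v,v]=0$ throughout $K$. By semidefiniteness, $F_i''[v,\cdot]=0$ throughout $K$.

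(ii) Put $v=y-x$. If $v_j<0$, then $x_j+\theta v_j>0$. Hence $x^\nu+\theta v\in K$ for large $\nu$.

If $F_i(x+\theta v)<F_i(x)$, this inequality persists at $x^\nu$. Otherwise convexity and $F_i(y)\le F_i(x)$ force $F_i$ to be constant on $[x,y]$, and (i) gives $F_i(x^\nu+\theta v)=F_i(x^\nu)$. This proves the inclusion. Letting $\theta\to1$ gives lower semicontinuity, and the graph of $K(\cdot)$ is closed. □

*Proof of Theorem 2.2.* (1) Let $x^\nu\in S(\lambda^\nu,\mu_\nu)$ converge to $x$, where $\mu_\nu\to0^+$. Suppose that $v=r(x)-x\neq0$. Then $H(x+v/2)<H(x)$. For large $\nu$, the point $x^\nu+v/2$ lies in $K(x^\nu)$ and has a smaller value of $H$ than $x^\nu$. This contradicts the minimality of $x^\nu$. Hence $r(x)=x$.

Conversely, let $x\in\Gamma(0)$ and $r(x)=x$. The function $\varphi(y)=\max_i(F_i(y)-F_i(x))$ is nonnegative on $K$. The minimizer $y_\mu$ of $\varphi+\mu H$ is weakly efficient for $F+\mu Hk$, and
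$$\varphi(y_\mu)+\mu H(y_\mu)\le\mu H(x).$$
Every cluster point $y$ of $y_\mu$ therefore satisfies $y\in K(x)$ and $H(y)\le H(x)$. Thus $y_\mu\to x$.

(2) By Lemma 2.3 and Berge's maximum theorem, $r$ is continuous. Also $r\circ r=r$. If $x\in\Gamma(0)$, then $[x,r(x)]\subset K(x)\subset\Gamma(0)$. So $(1-t)x+t\,r(x)$ is the required deformation, and Theorem 2.1(1) gives contractibility.

(3) By (1), lower semicontinuity at $0$ means that $r$ is the identity on $\Gamma(0)$. This holds if all points of $\Gamma(0)$ are strictly efficient. We assume it and prove the converse.

Call a nonempty set $M\subset\Gamma(0)$ *saturated* if it is the intersection of $K$ with an affine subspace and contains $K(x)$ for each $x\in M$. Every set $M=S(\lambda,0)$ is saturated. Indeed, for $x,y\in M$, each $F_i$ with $\lambda_i>0$ is affine on $[x,y]$. By Lemma 2.3(i), the derivative of $\langle\lambda,F\rangle$ in the direction $y-x$ vanishes on $K$, whence $M=K\cap\operatorname{aff}M$. The second requirement follows from $\lambda\ge0$.

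It suffices to show that all points of a saturated set $M$ are strictly efficient. We use induction on $\dim M$, the case $\dim M=0$ being clear.

Let $x\in M$ and $y\in K(x)$. If $x_j=0<y_j$, then $H$ has slope $-\infty$ at $x$ toward $y$, contrary to $r(x)=x$. Thus every nonempty set $M\cap\{x_j=0\}$ is saturated. By induction, all points of the relative boundary $\partial M$ are strictly efficient. It follows that $F$ is not constant on any nondegenerate segment in $M$. Otherwise, by Lemma 2.3(i), it would be constant on the whole chord of $M$ containing that segment, and this chord ends in $\partial M$.

For $x\in M$, minimize $\sum_i\exp F_i$ over $K(x)$. The minimizers form a convex subset of $M$ on which $F$ is constant, since $\exp$ is increasing and strictly convex. So there is exactly one minimizer $\rho(x)$. It is strictly efficient, because every point of $K(\rho(x))$ is also a minimizer.

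The map $\rho:M\to M$ is continuous by Berge's theorem, and it fixes $\partial M$. As a ball does not retract onto its boundary, $\rho$ is onto. This completes the induction. □

## 3. Some Realizations for $\Lambda$

We now prove the converse of Theorem 2.1(2).

**Theorem 3.1.** *Let $P$ be a connected polyhedron of dimension at most $m-1$.*

(a) *If $m\ge3$, there are $K$, a polyhedral cone $C\subset\mathbb R^m$, a vector $k\in\operatorname{int}C$, and an affine monotone $T$ such that $\Lambda$ is homeomorphic to $P$, while $\Gamma(0)$ is convex. The same sets $\Gamma(\mu)$ also arise from an affine monotone problem ordered by a nonnegative orthant, of possibly larger dimension.*

(b) *If $m\ge2$, there is a convex program with $m$ objectives, all polynomials of degree at most four, such that $\Lambda$ is homotopy equivalent to $P$.*

For instance, every finitely presented group is the fundamental group of $\Lambda$ for some convex program with three quartic objectives.

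Throughout this section $d=m-1$. We work on sets $D\times Z$, where $D$ is a polytope and $Z=[-1,1]^q$. To bring such a set into the form (1.1), write $D=\{p:\ell_j(p)\ge0\text{ for all }j\}$ with affine $\ell_j$ satisfying $\sum_j\ell_j\equiv1$. This is achieved by scaling and adding one redundant inequality. The affine injection
$$(p,z)\mapsto\frac1{q+1}\Big((\ell_j(p))_j,\ \big(\tfrac{1+z_i}2\big)_i,\ \big(\tfrac{1-z_i}2\big)_i\Big)$$
maps $D\times Z$ onto a set of the form (1.1). Up to a positive factor, which we absorb into $\mu$, and an additive constant,
$$H=H_D(p)+h(z),\qquad h(z)=\sum_{i,\pm}\tfrac{1\pm z_i}2\log\tfrac{1\pm z_i}2,\tag{3.1}$$
where $H_D$ is continuous on $D$. Note that $\partial h/\partial z_i=\operatorname{artanh}z_i$ and that $h-\frac12|z|^2$ is convex. The change of variables preserves monotonicity, convexity, and degrees.

The key to (a) is that a map with convex components can have a complicated image.

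**Lemma 3.2.** *Let $d\ge2$, and let $P$ be a connected polyhedron of dimension at most $d$. There are a $d$-dimensional polytope $\Omega\subset\mathbb R^d$ and a map $b:\Omega\to(0,1)^q$ such that each $b_j$ is a maximum of finitely many affine functions and $b(\Omega)$ is homeomorphic to $P$. Moreover, $b(\Omega)$ has a least element.*

*Proof.* Number the vertices of $P$ as $1,\dots,q$ so that each vertex $i>1$ has a neighbor with a smaller number. Choose affinely independent points $a^1<a^2<\dots<a^q$ in $(0,1)^q$, with strict inequalities in every coordinate. Identify $P$ with its realization on these points.

Start with a simplicial $d$-polytope $\Omega$ having at least as many facets as $P$ has simplices, and with $b\equiv a^1$. We enlarge $\Omega$ and extend $b$ by repeating one operation.

*Stacking.* Let $G$ be a facet on which $b$ is affine, with barycenter $g$ and outer unit normal $\eta$. Let $a>b(g)$. Put $p=g+\varepsilon\eta$. For small $\varepsilon>0$, the union of $\Omega$ and the simplex $\operatorname{conv}(G\cup\{p\})$ is a simplicial polytope. Its facets are the old ones other than $G$, together with the $d$ other facets of the new simplex. Extend $b$ to the new simplex by the affine map $\beta$ that equals $b$ on $G$ and sends $p$ to $a$.

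We claim that, for small $\varepsilon$, the $j$th component of the extension is $\max(b_j,\beta_j)$. Here $b_j$ is defined on all of $\mathbb R^d$ by its formula as a maximum. The slope $(a_j-b_j(g))/\varepsilon$ of $\beta_j$ in the direction $\eta$ exceeds the Lipschitz constant of $b_j$ when $\varepsilon$ is small. Hence, for $x\in G$ and $t\ge0$,
$$\beta_j(x+t\eta)\ge b_j(x+t\eta),\qquad\beta_j(x-t\eta)\le b_j(x-t\eta).\tag{3.2}$$
The first inequality covers the new simplex. By the second, the convex function $b_j-\beta_j$ has the local minimum value $0$ on $\Omega$ at $g$. So it is nonnegative on all of $\Omega$, which proves the claim.

*Covering $P$.* Assign a different facet of the initial polytope to each simplex $\tau=\{i_0<\dots<i_t\}$ of $P$. Choose an edge path $1=j_0<j_1<\dots<j_s=i_0$, and form the word
$$\omega_1\omega_2\cdots=\underbrace{j_0\cdots j_0}_{d}\ \underbrace{j_1\cdots j_1}_{d}\ \cdots\ \underbrace{j_s\cdots j_s}_{d}\ i_1\cdots i_t.\tag{3.3}$$
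Let $p_1,\dots,p_d$ be the vertices of the assigned facet. For each later position $l$ in the word, stack a vertex $p_l$ on the facet $\operatorname{conv}\{p_{l-d},\dots,p_{l-1}\}$, with the value $a^{\omega_l}$. This is permitted: the word is nondecreasing and $\omega_{l-d}<\omega_l$, so $a^{\omega_l}$ strictly exceeds the value of $b$ at the barycenter.

Any $d+1$ consecutive letters lie in an edge of the path or in $\tau$. Hence every new simplex is mapped into $P$. If $t\ge1$, the last $d+1$ letters include all vertices of $\tau$, because $t\le d$, so the last simplex is mapped onto $\tau$. If $t=0$, the vertex $\tau$ is a value of $b$.

After all simplices have been treated, $b(\Omega)=P$. The least element is $a^1$. □

*Proof of Theorem 3.1(a).* Take $\Omega$ and $b$ from Lemma 3.2, and write $b_j=\max_l\ell_{jl}$ with affine $\ell_{jl}$. Place $\Omega$ in $\mathbb R^d\times\{1\}\subset\mathbb R^m$. Put
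$$C=\{y:\langle\lambda,y\rangle\ge0\text{ for all }\lambda\in\Omega\},\qquad k=(0,\dots,0,1).$$
Then $\Omega$ is the set of weights. Let $D$ be the unit cube with coordinates $w_{jl}\in[0,1]$. On $D\times Z$ define
$$T_\lambda(w,z)=\Big(\big(z_j-\ell_{jl}(\lambda)\big)_{j,l},\ \big(-\textstyle\sum_lw_{jl}\big)_j\Big).\tag{3.4}$$
This expression is affine in $\lambda\in\Omega$, so it determines $T$. It is affine in $(w,z)$ with a skew-symmetric linear part, so $T$ is monotone.

Let $(w,z)\in S(\lambda,0)$. Testing (1.3) at the point $(0,e)$ gives $\sum_{j,l}w_{jl}(1-\ell_{jl}(\lambda))\le0$. Since $\ell_{jl}(\lambda)<1$, we get $w=0$. For $w=0$, condition (1.3) says exactly that $z_j\ge\ell_{jl}(\lambda)$ for all $j,l$. Therefore
$$S(\lambda,0)=\{0\}\times\{z\in Z:z\ge b(\lambda)\}.\tag{3.5}$$
As $b(\Omega)$ has a least element, $\Gamma(0)$ is a box. Since $b>0$, the unique minimizer of $H$ on (3.5) is $x^*(\lambda)=(0,b(\lambda))$.

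Let $\mu>0$ and $x\in S(\lambda,\mu)$, and write $x^*=x^*(\lambda)$. By (1.3) and monotonicity,
$$\mu(H(x^*)-H(x))\ge\langle T_\lambda(x),x-x^*\rangle\ge\langle T_\lambda(x^*),x-x^*\rangle\ge0.\tag{3.6}$$
Now let $\lambda^\nu\to\lambda$, $\mu_\nu\to0^+$, and $x^\nu\in S(\lambda^\nu,\mu_\nu)$. Each cluster point $x$ of $x^\nu$ lies in $S(\lambda,0)$. By (3.6) and the continuity of $b$, it satisfies $H(x)\le H(x^*(\lambda))$. Hence $x^\nu\to x^*(\lambda)$, and $\Lambda=\{0\}\times b(\Omega)$.

For the last assertion, take as rows of a new operator the maps $T_\lambda$ at the vertices $\lambda$ of $\Omega$, and use the orthant and the vector $(1,\dots,1)$. The union (1.4) is unchanged. □

For part (b) we need Lemmas 3.3 and 3.4. Put $\sigma(u)=\sum_iu_i$ and $\Theta=\{\theta\in\mathbb R^d_+:\sigma(\theta)=1\}$. Given $\phi:\Theta\to\mathbb R^N$, let $W_\phi$ be the quotient of $\Theta\times[0,\infty]$ obtained as follows:

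- identify $(\theta,\infty)$ with $(\theta',\infty)$ whenever $\phi(\theta)=\phi(\theta')$;
- collapse $(\Theta\times\{0\})\cup(\phi^{-1}(0)\times[0,\infty])$ to a point.

**Lemma 3.3.** *Let $d\ge2$, and let $P$ be a connected polyhedron of dimension at most $d$. There is a continuous piecewise affine map $\phi:\Theta\to[0,1/2]^N$ such that $W_\phi\simeq P$, and $\phi_1(\theta)>0$ whenever $\phi(\theta)\ne0$.*

*Proof.* To each maximal simplex of dimension less than $d$, glue a $d$-simplex that has it as a face and whose other vertices are new. This preserves the homotopy type. We may thus assume that $P$ is the union of its $d$-simplices $\tau_j$. The skeleton $X=\bigcup_j\partial\tau_j$ is connected, since $d\ge2$.

Let $X^+$ be $X$ with one more edge, ending at a new vertex $o$. Realize $X^+$ in $[0,1/2]^N$ by sending $o$ to $0$ and the other vertices to $(e_1+e_i)/2$, $2\le i\le N$, where the $e_i$ are the unit vectors. The first coordinate then vanishes only at $o$.

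Choose disjoint $(d-1)$-simplices $B_j$ in the relative interior of $\Theta$, with smaller concentric copies $B_j'$. Define $\phi$ as follows.

- Outside the interiors of the $B_j$, put $\phi=o$.
- On $B_j'$, let $\phi$ be a piecewise affine map onto $\partial\tau_j$ that sends $\partial B_j'$ to a vertex $x_j$ and has degree one on $B_j'/\partial B_j'$.
- Between $\partial B_j$ and $\partial B_j'$, let $\phi$ be constant on each concentric copy of $\partial B_j$ and run along a simple edge path from $o$ to $x_j$.

Then $\phi(\Theta)=X^+$, and $\phi^{-1}(o)$ is the complement of the interiors of the $B_j$. So $W_\phi$ is $X^+$ with the $d$-balls $B_j\times[0,\infty]$ attached. The attaching map equals $\phi$ on $B_j\times\{\infty\}$ and equals $o$ on the rest of the boundary sphere. Shrinking the edge path to $x_j$ shows that it is homotopic to a map of degree one onto $\partial\tau_j$, and hence to a homeomorphism onto $\partial\tau_j$. Thus $W_\phi\simeq X^+\cup\bigcup_j\tau_j\simeq P$. □

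**Lemma 3.4.** *Let $U\subset\mathbb R^d$ be a polytope and $\psi:U\to\mathbb R^J$ a Lipschitz map. Let $D\subset U\times\mathbb R^J$ be a polytope containing the graph of $\psi$, and write $p=(u,y)$ for its points. Let $\Phi$ be $C^1$ near $D\times Z$. Suppose that on $D\times Z$*

(i) *$\Phi-\frac12|p|^2$ is convex;*

(ii) *$\Phi(u,y,z)\ge\Phi(u,\psi(u),z)$.*

*Let $z_\mu(u)$ be the minimizer of $\Phi(u,\psi(u),\cdot)+\mu h$, and put*
$$E(\mu)=\{(u,\psi(u),z_\mu(u)):u\in U\}.$$
*Then there are $c^1,\dots,c^{d+1}\in\mathbb R^d$ such that, for the objectives $F_i=\Phi-\langle c^i,u\rangle$, the Hausdorff distance between $\Gamma(\mu)$ and $E(\mu)$ tends to $0$ as $\mu\to0^+$.*

*Proof.* The function $V_\mu(u)=\min_{y,z}(\Phi+\mu h)$ is convex on $U$. By (ii), it equals $\min_z(\Phi(u,\psi(u),z)+\mu h(z))$. It is therefore Lipschitz with a constant $\kappa$ independent of $\mu$, and at every point of $U$ it has a subgradient of norm at most $\kappa$. Choose the $c^i$ so that their convex hull contains the ball of radius $\kappa$ about $0$.

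For $c$ in this hull, put $G_c=\Phi-\langle c,u\rangle+\mu h$. The unique minimizer $(p',z')$ of $G_c$ lies in $E(\mu)$ by (ii). Every point of $E(\mu)$ arises in this way, by taking for $c$ a subgradient of $V_\mu$.

On the other hand, $\Gamma(\mu)$ consists of the minimizers $(p,z)$ of the functions $G_c+\mu H_D$. Strong convexity gives
$$\tfrac12|p-p'|^2+\tfrac\mu2|z-z'|^2\le G_c(p,z)-G_c(p',z')\le\mu\,(H_D(p')-H_D(p)).\tag{3.7}$$
Since $H_D$ is bounded, $|p-p'|=O(\sqrt\mu)$. Dividing (3.7) by $\mu$ and using the uniform continuity of $H_D$, we get $|z-z'|\to0$. Both estimates are uniform in $c$. □

*Proof of Theorem 3.1(b).* We treat $m\ge3$ in Steps 1–3 and $m=2$ in Step 4.

*Step 1: the program.* Take $\phi$ from Lemma 3.3 and extend it to $\mathbb R^d_+$ by positive homogeneity of degree one. It is linear on the cells cut out by finitely many hyperplanes $\eta_i^\perp$. For large $M\ge1$, the functions
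$$\psi_0(u)=M\Big(\sigma(u)+\sum_i|\langle\eta_i,u\rangle|\Big),\qquad\psi_j=\psi_0+\phi_j\quad(1\le j\le N)$$
are convex and piecewise linear on $\mathbb R^d_+$. They satisfy $\sigma\le\psi_j\le\beta\sigma$ for some $\beta$. Put
$$U=\{u\ge0:\sigma(u)\le1\},\qquad D=\{(u,y):u\in U,\ \psi_j(u)\le y_j\le\beta\sigma(u)\text{ for }0\le j\le N\}.$$
For $z=(\zeta,v)\in Z=[-1,1]^N\times[-1,1]^d$, define the quartic polynomial
$$Q=\frac12\sum_{j=1}^N\big(\sigma(u)\zeta_j-y_j+y_0\big)^2+\frac12\sum_{i=1}^d\big(\sigma(u)+u_i\big)^2(v_i-\zeta_1)^2.\tag{3.8}$$
Write $Q=\frac12|B(u)z-Ly|^2$, where the matrix $B(u)$ is linear in $u$ and $L$ is constant. There are positive constants $c_0,c_1,\dots$ for which the following estimates hold. First,
$$|B(u)\xi|\ge c_0\sigma(u)|\xi|\quad(u\ge0,\ \xi\in\mathbb R^{N+d}),\qquad|B(u)z-Ly|\le c_1\sigma(u)\quad\text{on }D\times Z.$$
Hence, on $D\times Z$, the second derivative of $Q$ in a direction $(\dot p,\dot z)$ is
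$$\begin{aligned}&|B(u)\dot z+B(\dot u)z-L\dot y|^2+2\langle B(u)z-Ly,\,B(\dot u)\dot z\rangle\\&\qquad\ge\tfrac12c_0^2\sigma^2|\dot z|^2-c_2|\dot p|^2-c_2\sigma|\dot p||\dot z|\ \ge\ -c_3|\dot p|^2.\end{aligned}\tag{3.9}$$
Also $|\partial Q/\partial y_j|\le c_4\sigma\le c_4y_j$. So for large $R$, the function $\Phi=Q+\frac R2|p|^2$ satisfies both conditions of Lemma 3.4. That lemma supplies $m$ quartic objectives, convex on $D\times Z$, for which $\Lambda=\lim E(\mu)$.

By homogeneity, $z_\mu(u)=\gamma(u/\sqrt\mu)$, where
$$\gamma(t)=\operatorname*{argmin}_{z\in Z}\Big(\tfrac12|B(t)z-L\psi(t)|^2+h(z)\Big),\qquad t\in\mathbb R^d_+.$$
The minimizer is unique, so $\gamma$ is continuous.

*Step 2: the closure of the image of $\gamma$.* For $\theta\in\Theta$, the point
$$\gamma_\infty(\theta)=(\phi(\theta),\phi_1(\theta),\dots,\phi_1(\theta))\in Z$$
solves $B(\theta)z=L\psi(\theta)$. Comparison with this point gives
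$$\tfrac12c_0^2s^2|\gamma(s\theta)-\gamma_\infty(\theta)|^2\le\max h-\min h\qquad(s>0).\tag{3.10}$$
Thus $(\theta,s)\mapsto\gamma(s\theta)$ extends continuously to $\Theta\times[0,\infty]$, with the value $\gamma_\infty(\theta)$ at $s=\infty$. Let $W$ be the image of this extension. We determine its fibers.

If $\phi(t)=0$, then $\gamma(t)=0$. Suppose that $\phi(t)\ne0$, so that $\sigma(t)>0$ and $\phi_1(t)>0$. The point $\gamma(t)=(\zeta,v)$ is interior to $Z$, because $h$ has infinite slope at the boundary. The stationarity equations in $v_i$ and $\zeta_1$ yield
$$\operatorname{artanh}v_i=(\sigma(t)+t_i)^2(\zeta_1-v_i),\tag{3.11}$$
$$\sigma(t)^2\zeta_1+\operatorname{artanh}\zeta_1+\sum_i\operatorname{artanh}v_i=\sigma(t)\phi_1(t).\tag{3.12}$$
By (3.11), each $v_i$ has the sign of $\zeta_1$. Then (3.12) forces $\zeta_1>0$, and (3.11) gives $0<v_i<\zeta_1$.

Consequently, $\gamma(t)$ differs from $0$ and from all points $\gamma_\infty(\theta)$, at which $v_i=\zeta_1$. Moreover, (3.11) recovers the numbers $\sigma(t)+t_i$, and hence $t$, from $\gamma(t)$. Finally, $\gamma_\infty(\theta)$ and $\phi(\theta)$ determine each other and vanish together.

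The fibers are therefore exactly the classes that define $W_\phi$. By compactness, $W$ is homeomorphic to $W_\phi$, and so $W\simeq P$.

*Step 3: the limit.* Consider points of $E(\mu)$ as $\mu\to0^+$. If their first coordinates tend to $u\ne0$, they converge to $(u,\psi(u),\gamma_\infty(u/\sigma(u)))$ by (3.10). If their first coordinates tend to $0$, their cluster points lie in $\{0\}\times W$. The choice $u=\sqrt\mu\,t$ shows that a dense subset of $\{0\}\times W$ is reached. Hence
$$\Lambda=(\{0\}\times W)\cup\{(u,\psi(u),\gamma_\infty(u/\sigma(u))):u\in U\setminus\{0\}\}.\tag{3.13}$$
Since $\psi$ is homogeneous, the maps $(p,z)\mapsto(sp,z)$, $0\le s\le1$, send $\Lambda$ into itself. They form a strong deformation retraction onto $\{0\}\times W$. Thus $\Lambda\simeq P$.

*Step 4: two objectives.* Here $P$ is homotopy equivalent to a wedge of $J\ge0$ circles. Choose $0<\xi_1<\dots<\xi_J<1$. Let
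$$U=[0,1],\quad\psi_j(u)=|u-\xi_j|,\quad D=\{(u,y):u\in U,\ \psi_j(u)\le y_j\le1\},\quad Z=[-1,1]^{2J}.$$
Put
$$Q=\frac12\sum_{j,\pm}\alpha_{j\pm}^2\big(z_{j\pm}-\tfrac12\big)^2,\qquad\alpha_{j\pm}=2y_j\pm(u-\xi_j).$$
The second derivative of $\frac12\alpha^2w^2$ in a direction $(\dot\alpha,\dot w)$ is $(\alpha\dot w+2w\dot\alpha)^2-3w^2\dot\alpha^2$. So $\Phi=Q+\frac R2|p|^2$ satisfies (i) of Lemma 3.4 for large $R$. It satisfies (ii) because $\alpha_{j\pm}\ge0$ and $y_j\ge0$ on $D$.

For $\alpha\ge0$, let $g(\alpha)$ be the solution of $\operatorname{artanh}g=\alpha^2(\frac12-g)$. It increases strictly from $0$ toward $\frac12$. The $j$th pair of coordinates of $z_\mu(u)$ is $\chi((u-\xi_j)/\sqrt\mu)$, where
$$\chi(t)=\big(g(2|t|+t),\ g(2|t|-t)\big),\qquad t\in\mathbb R.$$
The curve $\chi$ is injective, since the difference of its coordinates has the sign of $t$ and $g$ is strictly increasing. It omits the point $(\frac12,\frac12)$ and tends to it at both ends. Its closure is therefore a circle.

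Hence $\Lambda$ is the arc $\{(u,\psi(u),\frac12,\dots,\frac12):u\in U\}$ with one circle attached at each $u=\xi_j$. Thus $\Lambda\simeq P$. □

We close with two examples. The first shows the loss of contractibility in a small case. The second shows that Theorem 2.1(2) needs some hypothesis beyond convexity and differentiability.

*Example 3.5.* Let $Z=[-1,1]^2$ and $a=(\frac12,0)$, and let $J$ be the rotation by a right angle. Take $C=\mathbb R^2_+$ and $k=(1,1)$, and let the rows of $T(z)$ be $J(z-a)$ and $-J(z-a)$. Equal weights give $\Gamma(0)=Z$. For $\mu>0$,
$$\Gamma(\mu)=\gamma([-1/\mu,1/\mu]),\qquad\text{where }z=\gamma(t)\text{ solves }tJ(z-a)+\nabla h(z)=0.$$
Since $\nabla h(a)\ne0$, the curve $\gamma$ omits $a$, and so it is injective. By (1.3), a cluster point $z$ of $\gamma(t)$ as $t\to\pm\infty$ satisfies $\pm\langle J(z-a),y-a\rangle\ge0$ for all $y\in Z$. As $a$ is an interior point, this forces $z=a$. Thus $\Gamma(0)$ is a square, every other $\Gamma(\mu)$ is an arc, and $\Lambda$ is a circle.

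*Example 3.6.* Take $D=U=[0,1]$, with no variable $y$, and $Z=[-1,1]^2$. Let
$$Q=\tfrac12u^2\Big[\big(z_1-\tfrac12\big)^2+\big(z_2-\tfrac12\sin\log|u|\big)^2\Big],$$
with $Q=0$ at $u=0$. This function is $C^1$. For $u>0$ we have $Q_{zz}=u^2I$, $Q_{uz}=O(u)$, and $Q_{uu}=O(1)$. So Lemma 3.4 applies to $\Phi=Q+\frac R2u^2$ for large $R$, and gives a convex program with two objectives.

The first coordinate of $z_\mu(u)$ is $g(u/\sqrt\mu)$, with $g$ as in Step 4. It tends to $g(1)$ exactly when $u/\sqrt\mu\to1$. Let $\mu\to0^+$ along a sequence on which $\sin\log\sqrt\mu$ has a fixed value $\pm1$. The only cluster point of the sets $E(\mu)$ with $z_1=g(1)$ is then $(0,g(1),\pm g(1))$. The two signs give different points, so $\Gamma(\mu)$ has no limit. For a scalar convex program, by contrast, the perturbed solutions always converge.

In Theorem 3.1(a) the cone depends on $P$, and Theorem 3.1(b) prescribes only the homotopy type. Which polyhedra occur up to homeomorphism for the fixed cone $\mathbb R^m_+$, and which of them occur for convex programs?
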